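\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,mdframed}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator*{\argmax}{argmax}
\DeclareMathOperator{\diam}{diam}
\def\p{\widetilde}
\def\X{\mathcal X}
\def\Y{\mathcal Y}

\title{The Regret of Optimistic Caching\\ by a Single Induction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaisen, Iosifidis and Leith bound the regret of their optimistic bipartite
caching policy by twice the diameter of the decision set, times the square
root of the total squared prediction error. We prove this inequality, with
$3/2$ in place of $2$, by one short induction. The inductive step uses only
first-order optimality and the Cauchy--Schwarz inequality, and needs no general
regret lemma, time-varying norms or summation lemma. The original theorem also
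substitutes the value $\sqrt{2(1+JC)}$ for the diameter, where $J$ is the
number of caches and $C$ the largest capacity. This value undercounts the
routing variables, and we show that the resulting bound is false for the policy
as written. The same induction proves that bound, for every bipartite network
and arbitrary predictions, for a corrected policy that regularizes only the
storage variables.
\end{abstract}

\section{Introduction}

\textbf{Motivation}. A cache must be filled before the next request is known.
Online learning provides policies that compete with the best fixed
configuration on every request sequence \cite{paschos}, and \emph{optimistic}
learning \cite{rakhlin,mohri} lets them benefit from forecasts of unknown
quality. Mhaisen, Iosifidis and Leith \cite{mil} combined these ideas in the
Optimistic Bipartite Caching (OBC) policy, an instance of
Follow-the-Regularized-Leader (FTRL). Their main result,
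\cite[Theorem~1]{mil}, bounds the regret by
\begin{equation}\label{eq:target}
R_T\le 2D_{\X}\sqrt{\textstyle\sum_{t=1}^T\|c_t-\p c_t\|^2}.
\end{equation}
Here $c_t$ is the utility gradient, $\p c_t$ is its prediction, and $D_\X$ is
the Euclidean diameter of the decision set. They evaluate $D_\X^2$ as $2(1+JC)$
and display the theorem as
\begin{equation}\label{eq:printed}
R_T\le 2\sqrt{2(1+JC)}\sqrt{\textstyle\sum_{t=1}^T\|c_t-\p c_t\|^2}.
\end{equation}

The proofs of \eqref{eq:target} that we know have several layers. The one in
\cite{mil}, reused in \cite{faticanti}, invokes a theorem of Mohri and Yang
\cite{mohri}, which rests on an auxiliary sequence of iterates and on conjugate
duality. The closest to ours is the proof in the extended version
\cite{journal}, reused in \cite{discrete}, which improves the factor $2$ to
$\sqrt2$. It adds predictions to McMahan's strong FTRL lemma \cite{mcmahan},
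removes a terminal prediction, and applies a stability lemma in time-varying
norms. The general treatments in \cite{joulani,orabona} likewise combine a
regret decomposition with a stability estimate. All these routes lead to the
sum $\sum_t h_t/\sqrt{h_1+\dots+h_t}$, where $h_t=\|c_t-\p c_t\|^2$. Bounding
it takes a further lemma, \cite[Lemma~3.5]{auer} or its integral version, and
its terms are undefined for as long as the predictions are perfect.

\textbf{Contributions}. We show that these layers can be dropped. The regret
minus the accumulated regularizer obeys an inequality that passes directly from
one slot to the next, so the sum above never arises. In summary, this note:

$\bullet$ Proves \eqref{eq:target} for the unmodified OBC policy by a single
induction that cites no lemma. The proof also gives the factor $\sqrt2$ of
\cite{journal} (Theorem~\ref{th:main}).

$\bullet$ Shows that \eqref{eq:printed} is false for that policy when there are
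many user locations, so the displayed statement has to be corrected
(Proposition~\ref{pr:false}).

$\bullet$ Obtains \eqref{eq:printed} from the same induction once the routing
variables are removed from the regularizer (Theorem~\ref{th:storage}).

Tracking the regularized leader's objective is a classical idea
\cite{kalai,mcmahan}, and Orabona and P\'al \cite{pal} prove a square-root
bound for a different adaptive FTRL method by induction. The bound in
Theorem~\ref{th:main} is also known \cite{journal}. What we add to it is the
proof: the invariant \eqref{eq:inv} and the step \eqref{eq:cs} that closes it,
which we have not seen used in this way.

\section{System Model and Problem Statement}

\subsection{Model Preliminaries}

\textbf{Network}. We use the model of \cite{mil}. There are $N\ge2$ files, $I$
user locations and $J$ caches. Cache $j$ has capacity $C_j>0$, and
$C=\max_jC_j$. The parameter $\ell_{ij}\in\{0,1\}$ equals $1$ when location $i$
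can reach cache $j$.

\textbf{Caching and Routing}. Let $y_{nj}$ be the fraction of file $n$ held by
cache $j$, and $z_{nij}$ the fraction that cache $j$ supplies if location $i$
asks for file $n$. The feasible storage vectors $y$ and joint decisions
$x=(y,z)$ form the compact convex sets
\begin{align*}
\Y&=\big\{y\in[0,1]^{NJ}:\ \textstyle\sum_n y_{nj}\le C_j\big\},\\
\X&=\big\{(y,z):\ y\in\Y,\ 0\le z_{nij}\le\ell_{ij}y_{nj},\
\textstyle\sum_j z_{nij}\le1\big\},
\end{align*}
where each constraint holds for all values of its free indices.

\textbf{Requests}. One request $k_t$ arrives in slot $t$, after $x_t$ has been
chosen. A request is a file--location pair $k=(n,i)$. The sequence of requests
is arbitrary.

\subsection{Problem Statement}

\textbf{Utility and Predictions}. Given weights $w_{nij}\ge0$, define for each
$k=(n,i)$ the vector $v_k$ by $v_k^\top x=\sum_jw_{nij}z_{nij}$. These vectors
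have disjoint supports. The utility in slot $t$ is $f_t(x)=c_t^\top x$, with
$c_t=v_{k_t}$. Before choosing $x_t$, the policy receives an arbitrary
prediction $\p c_t$ of $c_t$. We write $\p f_t(x)=\p c_t^\top x$ and
\[
h_t=\|c_t-\p c_t\|^2,\qquad H_t=\sqrt{h_{1:t}},\qquad H_0=0.
\]
Here $\|\cdot\|$ is the Euclidean norm, and the subscript $1{:}t$ denotes a sum
over slots $1,\dots,t$.

\textbf{Benchmark}. Let $x^\star$ maximize $f_{1:T}$ over $\X$. The regret is
\[
R_T=\sum_{t=1}^T\big(f_t(x^\star)-f_t(x_t)\big).
\]
Our upper bounds hold for every $T$ and every sequence of requests and
predictions.

\section{Optimistic Bipartite Caching}\label{sec:obc}

For a parameter $\sigma>0$, OBC uses the regularizers
\begin{equation}\label{eq:reg}
r_t(x)=\frac{\sigma}{2}(H_t-H_{t-1})\|x-x_t\|^2
\end{equation}
and selects, with ties broken arbitrarily,\footnote{In \cite{mil}, $x_1$ is
arbitrary and no prediction is read for the first slot. This is the case
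$\p c_1=0$ of \eqref{eq:update}, which is also the convention of the theorem of
\cite{mohri} invoked there. If $x_1$ were unrelated to $\p c_1$, then
\eqref{eq:target} could fail at $T=1$ with $\p c_1=c_1$.}
\begin{equation}\label{eq:update}
x_t\in\argmax_{x\in\X}\big\{f_{1:t-1}(x)+\p f_t(x)-r_{1:t-1}(x)\big\}.
\end{equation}

\begin{mdframed}
\begin{theorem}\label{th:main}
If $\diam\X\le D$, then OBC satisfies
\[
R_T\le\Big(\frac1\sigma+\frac{\sigma D^2}{2}\Big)
\sqrt{\textstyle\sum_{t=1}^T\|c_t-\p c_t\|^2}.
\]
The prefactor equals $\frac32D$ for the choice $\sigma=2/D$ of \cite{mil}, and
$\sqrt2D$ for $\sigma=\sqrt2/D$.
\end{theorem}
\end{mdframed}

\begin{proof}
Let $F_t(x)=\sum_{s=1}^t\big(f_s(x)-f_s(x_s)-r_s(x)\big)$. We show by induction
that
\begin{equation}\label{eq:inv}
\sigma F_t(x)\le H_t\qquad\text{for all }x\in\X.
\end{equation}
Both sides vanish for $t=0$. Let $t\ge1$, fix $x\in\X$, and put $d=\|x-x_t\|$.
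The function $F_{t-1}+\p f_t$ is a quadratic with Hessian
$-\sigma H_{t-1}\mathrm{Id}$, and $x_t$ maximizes it over the convex set $\X$.
The linear term of its expansion about $x_t$ is therefore nonpositive at $x$,
so
\begin{equation}\label{eq:opt}
F_{t-1}(x)+\p f_t(x)-\p f_t(x_t)\le F_{t-1}(x_t)-\tfrac{\sigma}{2}H_{t-1}d^2.
\end{equation}
Since $\|c_t-\p c_t\|=\sqrt{h_t}$, we also have
\begin{equation}\label{eq:lip}
(f_t-\p f_t)(x)-(f_t-\p f_t)(x_t)\le\sqrt{h_t}\,d.
\end{equation}
Add these inequalities and subtract $r_t(x)$, which makes the left side
$F_t(x)$. Using $\sigma F_{t-1}(x_t)\le H_{t-1}$, we get
\begin{align}
\sigma F_t(x)&\le H_{t-1}+\sqrt{h_t}\,\sigma d-\tfrac12H_t\sigma^2d^2\notag\\
&\stackrel{(a)}{\le}H_t\Big(\sqrt{1+\sigma^2d^2}-\tfrac12\sigma^2d^2\Big)
\stackrel{(b)}{\le}H_t.\label{eq:cs}
\end{align}
Here $(a)$ is Cauchy--Schwarz for the vectors $(H_{t-1},\sqrt{h_t})$ and
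$(1,\sigma d)$, the first of which has length $H_t$, and $(b)$ is
$\sqrt{1+u}\le1+u/2$. This proves \eqref{eq:inv}. As the coefficients in
\eqref{eq:reg} are nonnegative and telescope,
\[
R_T=F_T(x^\star)+r_{1:T}(x^\star)\le\frac{H_T}{\sigma}+\frac{\sigma}{2}H_TD^2.
\qedhere
\]
\end{proof}

\textbf{Discussion}. Line \eqref{eq:cs} does the work of both the stability
lemma and the summation lemma. It never divides by $H_t$, so perfect
predictions need no separate treatment. The proof applies to any compact convex
set and any vectors $c_t$, and hence covers the two extensions mentioned in
\cite{mil}. Time-varying weights require no change. For concave utilities, take
$c_t=\nabla f_t(x_t)$ and apply the theorem to the linearizations, using
$f_t(x^\star)-f_t(x_t)\le c_t^\top(x^\star-x_t)$.

It remains to choose $D$. Vectors with entries in $[0,1]$ satisfy
$\|x-x'\|^2\le\|x\|_1+\|x'\|_1$. Since $\|y\|_1\le JC$ and
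$\|z\|_1\le I\|y\|_1$ on $\X$,
\begin{equation}\label{eq:diam}
(\diam\Y)^2\le2JC,\qquad(\diam\X)^2\le2JC(1+I).
\end{equation}
With $D^2=2JC(1+I)$ and $\sigma=\sqrt2/D$, OBC thus achieves
$R_T\le2\sqrt{JC(1+I)}\,H_T$.

\section{Caching with Many User Locations}\label{sec:many}

The proof of \eqref{eq:target} is complete. This section concerns only the
numerical constant in \eqref{eq:printed}.

\subsection{The Cost of Regularizing the Routing}

The value $D_\X^2=2(1+JC)$ counts the routing variables of one request, whereas
\eqref{eq:reg} involves those of all $NI$ possible requests. The extended
version \cite{journal} supports this value by routing each request after it is
observed. The next example rules out \eqref{eq:printed} under either timing.

Take $J=C=1$, $N=2$ and $I\ge T$, set every $\ell_{ij}$ and $w_{nij}$ to $1$,
and drop the index $j$. In slot $t$, let $k_t=(2,t)$ and $\p c_t=v_{(1,1)}$.
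Let $x_1$ store file $1$ in full and route it to every location, which is
consistent with \eqref{eq:update}. Then $H_t=\sqrt{2t}$, the benchmark earns
$T$, and \eqref{eq:printed} asserts that $R_T\le4\sqrt{2T}$.

\begin{mdframed}
\begin{proposition}\label{pr:false}
On this instance, OBC has $R_T=T$ for every $\sigma>0$. If moreover
$I\ge4T^2/\sigma^2$, the regret is at least $T/2$ even when each request is
rerouted optimally on arrival.
\end{proposition}
\end{mdframed}

\begin{proof}
We write the slot index of a coordinate as a superscript. Fix $i\le T$. We
claim that $z_{2i}^t=0$ for all $t\le i$. This holds for $t=1$. If $2\le t\le i$
and it holds in all earlier slots, the objective in \eqref{eq:update} depends
on $z_{2i}$ only through $-\frac\sigma2H_{t-1}z_{2i}^2$. Lowering $z_{2i}$ to
zero preserves feasibility, so the claim follows. OBC thus earns $z_{2t}^t=0$
in every slot.

For the second statement, complete the square in \eqref{eq:update}. This shows
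that $x_{t+1}$ is the projection onto $\X$ of
\[
\bar x_t+(c_{1:t}+\p c_{t+1})/(\sigma H_t),
\]
where $\bar x_t$ is a convex combination of $x_1,\dots,x_t$. The second term
has norm $\sqrt{t+1}/(\sigma\sqrt{2t})\le1/\sigma$. Projection does not
increase the distance to $x_1$, so $\|x_t-x_1\|\le(t-1)/\sigma$ by induction.
On the other hand, $1-z_{1i}^t\ge1-y_1^t\ge y_2^t$ for every $i$, which gives
$\|x_t-x_1\|\ge\sqrt I\,y_2^t$. Hence $y_2^t\le1/2$ for $t\le T$, and no
routing earns more than $1/2$ per slot.
\end{proof}

\textbf{Discussion}. The first statement contradicts \eqref{eq:printed} for
$T>32$. With $I=T$ it gives $R_T=\sqrt{I/2}\,H_T$, so the order $\sqrt I$ in
Sec.~\ref{sec:obc} is necessary for OBC. The second statement contradicts
\eqref{eq:printed} for $T>128$ and $I=4T^2$, at the value $\sigma=1$ that
\cite{mil} prescribes for this instance.

\subsection{Regularizing Only the Storage}

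To recover \eqref{eq:printed}, we eliminate the routing variables as in Paschos
et al.\ \cite{paschos}, and use functions as predictions, as in
\cite{orabona,wang}. Define
\[
\phi_k(y)=\max_{z:\,(y,z)\in\X}v_k^\top(y,z).
\]
This function is concave because $\X$ is convex. The constraints on $z$
separate over requests, so a single routing $z(y)$ attains the maximum for all
$k$ at once. In particular, it can be fixed before the request arrives.

Call $\p c_t$ a \emph{point prediction} if $\p c_t=\theta_tv_{l_t}$ for some
request $l_t$ and some $\theta_t\ge0$. Predicting the most likely request, as
suggested in \cite{mil}, gives such a vector. For point predictions, the
\emph{storage policy} runs \eqref{eq:reg}--\eqref{eq:update} on $\Y$ in place
of $\X$, with
\[
f_t=\phi_{k_t},\qquad\p f_t=\theta_t\phi_{l_t},\qquad\sigma=1/\sqrt{JC}
\]
and the same errors $h_t$, and plays $x_t=(y_t,z(y_t))$. Equivalently, it is
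OBC with $\|y-y_t\|$ in the regularizer and ties resolved by optimal routing.
The benchmark value is unchanged.

Any other prediction $\p c$ is first replaced by a point prediction $\hat c$,
both in the update and in the errors that set the regularizer. Let
$u_k=v_k/\|v_k\|$, with $u_k=0$ if $v_k=0$, and let
$p_k=\max\{0,\p c^\top u_k\}$. If $l$ and $l'$ index the largest and second
largest of the $p_k$, we set
\begin{equation}\label{eq:round}
\hat c=(p_l-p_{l'})u_l.
\end{equation}

\begin{mdframed}
\begin{theorem}\label{th:storage}
For every network and arbitrary predictions, the storage policy satisfies
\[
R_T\le2\sqrt{2JC}\sqrt{\textstyle\sum_{t=1}^T\|c_t-\p c_t\|^2},
\]
and hence \eqref{eq:printed}. For point predictions, the prefactor improves to
$2\sqrt{JC}$.
\end{theorem}
\end{mdframed}

\begin{proof}
Consider point predictions first. The proof of Theorem~\ref{th:main} used
linearity only in \eqref{eq:opt} and \eqref{eq:lip}. Once these are checked on
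$\Y$, that proof and \eqref{eq:diam} give the prefactor
$1/\sigma+\sigma JC=2\sqrt{JC}$. Fix $y\in\Y$, and put $\delta=y-y_t$ and
$d=\|\delta\|$.

For \eqref{eq:opt}, the function
$\Psi=F_{t-1}+\p f_t+\frac\sigma2H_{t-1}\|\cdot-y_t\|^2$ is concave, since its
quadratic terms cancel. By concavity and then by the optimality of $y_t$, for
$0<\epsilon\le1$,
\[
\Psi(y)-\Psi(y_t)\le\frac{\Psi(y_t+\epsilon\delta)-\Psi(y_t)}{\epsilon}
\le\frac{\epsilon\sigma}2H_{t-1}d^2.
\]
Letting $\epsilon\to0$ gives $\Psi(y)\le\Psi(y_t)$, which is \eqref{eq:opt}.

For \eqref{eq:lip}, let $\delta^+,\delta^-\ge0$ be the positive and negative
parts of $\delta$. A routing for $y$ becomes feasible for $y_t$ when each
$z_{nij}$ is capped at $y^t_{nj}$, and this lowers $z_{nij}$ by at most
$\delta_{nj}^+$. Together with the same argument in the opposite direction,
this gives
\begin{equation}\label{eq:mono}
-\|v_k\|\|\delta^-\|\le\phi_k(y)-\phi_k(y_t)\le\|v_k\|\|\delta^+\|
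\end{equation}
for every $k$. If $k_t=l_t$, then $f_t-\p f_t=(1-\theta_t)\phi_{k_t}$ and
\eqref{eq:lip} follows at once. Otherwise $c_t\perp\p c_t$, and by
\eqref{eq:mono} and Cauchy--Schwarz the left side of \eqref{eq:lip} is at most
\[
\|c_t\|\|\delta^+\|+\|\p c_t\|\|\delta^-\|\le\sqrt{h_t}\,d.
\]

For arbitrary predictions, it suffices to show that \eqref{eq:round} at most
doubles the squared error. Let $k$ be the actual request and $a=\|v_k\|$. The
nonzero vectors $u_{k'}$ are orthonormal and $a\ge0$, so
\[
\|v_k-\p c\|^2\ge(a-p_k)^2+\textstyle\sum_{k'\ne k}p_{k'}^2.
\]
If $k=l$, then
\[
\|v_k-\hat c\|^2=(a-p_k+p_{l'})^2\le2(a-p_k)^2+2p_{l'}^2.
\]
If $k\ne l$, then $0\le p_k\le p_{l'}\le p_l$, and
\begin{align*}
\|v_k-\hat c\|^2&=a^2+(p_l-p_{l'})^2\\
&\le2(a-p_k)^2+2p_{l'}^2+(p_l-p_{l'})^2\\
&\le2(a-p_k)^2+2p_l^2.
\end{align*}
In both cases $\|v_k-\hat c\|^2\le2\|v_k-\p c\|^2$.
\end{proof}

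\textbf{Discussion}. Theorem~\ref{th:storage} has the model, timing, benchmark
and error measure of \cite[Theorem~1]{mil}, and its prefactor depends on
neither $N$ nor $I$. Unlike Theorem~\ref{th:main}, it relies on the weights
being fixed and known, as they are in that model. We do not claim it for
time-varying weights.

\section{Conclusions}

The optimistic regret bound for OBC follows from the invariant
$\sigma F_t\le H_t$, which first-order optimality and Cauchy--Schwarz carry from
each slot to the next. For the original policy, the bound holds with the true
diameter of the decision set and necessarily grows with the number of user
locations. When only the storage is regularized, the same invariant yields the
constant displayed in \cite{mil}.

\end{document}
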